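# How Many Clients Does Graph Federated Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Graph Federated Learning (GFL), the server knows a graph on the clients, and the local gradients are assumed to have small energy on that graph. The existing analysis turns this assumption into a variance bound through the spectral gap and lets every client compute at every step. We ask how few clients suffice when the server uses the whole graph. We define an effective number of clients and prove that, on every graph, it is within absolute constants of the minimax number needed to estimate the global gradient or to solve a strongly convex problem. An unbiased weighted average of clients, chosen before any data are seen, attains this bound. For non-convex objectives, we determine the number of local gradient evaluations on every graph up to a squared logarithm, and on vertex-transitive graphs up to constants. On a long cycle, the optimal dependence on the accuracy is $\epsilon^{-7/3}$, compared with $\epsilon^{-3}$ under the variance bound alone.

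## 1 Introduction

Wu et al. [1] formulate GFL as the minimization of $F=\frac1N\sum_kF_k$, where the $N$ clients are the nodes of a known graph. Their measure of heterogeneity is unusual: the squared differences between local gradients, summed over the edges, are at most $\kappa^2$. The graph enters their convergence theorem through one number, equal to $1/(N\lambda_2)$, where $\lambda_2$ is the spectral gap. Its role is to give the variance bound

$$\frac1N\sum_k\|\nabla F_k-\nabla F\|^2\le\zeta^2:=\frac{\kappa^2}{N\lambda_2}.$$

The assumption also tells the server which clients can stand in for which others. This information is valuable when local training is expensive or when few clients can be labeled. It leads to our question: **On a given graph, how many clients must compute a gradient, and which ones?**

**Contributions.** We answer this question for every connected graph. The main difficulty is the lower bound, since a general graph has no geometry from which to build the usual disjoint bump functions. We instead read a hard instance off the optimality conditions of the sampling design. Our results are as follows.

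- We define an effective number of clients $n$ and prove that $\Theta(n)$ clients are necessary and sufficient to estimate the global gradient (Theorem 4.1).
- For strongly convex losses, we show that one cohort of $\Theta(n)$ clients, drawn before training, is optimal (Corollary 4.2).
- For non-convex losses, we give upper and lower bounds that match up to a squared logarithm (Theorem 4.3).
- On vertex-transitive graphs, we obtain tight spectral formulas (Corollary 5.1). We also show that the formula for $n$ fails on general graphs.

## 2 Related Works

**Client Sampling and Finite Sums.** Importance sampling [2] and clustered sampling [3] reduce the variance caused by partial participation. Write $T=\rho\Delta/\epsilon^2$, where $\rho$ is the smoothness constant and $\Delta$ the initial gap. SPIDER [4] uses $O(m+\sqrt m\,T)$ gradients, with $m=\min\{N,\lceil\zeta^2/\epsilon^2\rceil\}$. Peng, Tang and Jia [7] recently proved the matching bound $\Omega(N+\sqrt N\,T)$ for individually smooth finite sums. That bound is the large-$\kappa$ case of Corollary 5.1. Our chain construction follows [5, 6] and, like [7], spreads each hidden direction over many components. Here it must also respect the energy constraint of a prescribed graph. Our algorithm uses a tree-structured form of SPIDER, as in [8].

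**Quadrature on Graphs.** Linderman and Steinerberger [9] ask where to sample a smooth graph signal in order to estimate its mean. They and Steinerberger and Thomas [10] give error bounds for deterministic rules. Optimal randomized rates on cubes go back to Bakhvalov (see [12]), and graph-based determinantal sampling attains such rates on manifolds [11]. For Hilbert spaces with regularly decaying singular values $\sigma_m$, Krieg [13] obtains error $O(\sigma_m/\sqrt m)$ and observes that this is not always optimal. We know of no earlier matching upper and lower bounds that hold on every graph.

**Tools.** Optimizing the sampling density through duality appears in Hinrichs [14], and our certificates are normalized like Lewis weights [15]. Vybíral [16] uses squared kernels to prove lower bounds for deterministic quadrature. The Lipschitz estimate in Lemma A.4 is a case of the Araki–Yamagami inequality [17]. Our sampling step is balanced sampling [18], carried out with the rounding method of Bansal [19] and Bansal and Garg [20]. We claim no novelty for that step.

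**Notations.** The graph $\mathcal G=([N],\mathcal E)$ is connected, with $N\ge2$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. A *signal* is a family $f=(f_k)_{k\in[N]}$ in a Euclidean space. We write

$$\bar f=\frac1N\sum_kf_k,\qquad \|f\|_\infty=\max_k\|f_k\|,\qquad \mathrm{En}(f)=\frac1{\kappa^2}\sum_{(i,j)\in\mathcal E}\|f_i-f_j\|^2 .$$

The number of negative eigenvalues of a symmetric matrix $X$ is $\mathrm{ind}(X)$. The letters $c,C$ denote positive absolute constants.

## 3 Client Participation in GFL

### 3.1 Problem Formulation

The server knows $\mathcal G$, the target accuracy $\epsilon$, and the constants in the assumptions of §4.1. In one *call*, it chooses a client $k$ and a model $W$, and receives $F_k(W)$ and $\nabla F_k(W)$. Algorithms may be randomized and adaptive. Their cost is the worst-case number of calls.

This is the setting of [1, Theorem 4.1] with exact local gradients. We count evaluations of local losses. We do not count the hidden representations that other nodes may upload to support an evaluation.

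### 3.2 Effective Number of Clients

For $p\in(0,\infty)^N$ and $q\in[0,\infty)^N$, let

$$D_p=\mathrm{diag}\Big(\frac1{N^2p_k}\Big),\qquad A_q=\epsilon^2\big(\kappa^{-2}L+\mathrm{diag}(q)\big).$$

For $R\in(0,\infty]$, call $(p,q)$ *$R$-feasible* if $\sum_kq_k\le R^{-2}$. Define

$$n(R)=1+\inf_{(p,q)\ R\text{-feasible}}\Big\{\sum_kp_k+\mathrm{ind}(A_q-D_p)\Big\},\tag{1}$$

$$n=n(\infty),\qquad \Gamma=\sup_{t\ge1}\frac{n(t\epsilon)}{t}.$$

We call $n$ the **effective number of clients**.

To interpret (1), suppose that each client $k$ is sampled independently with probability $p_k$. The inverse-probability estimate of $\bar f$ then has variance at most $f^\top D_pf$. Bounds on $\mathrm{En}(f)$ and $\|f\|_\infty/R$ control $f^\top A_qf$. The index counts the directions in which the variance exceeds this budget, and we will pay a constant number of extra clients for each of them.

The choices $p\to0$ and $(p_k,q_k)=\big(R^2/(N\epsilon^2),\,1/(NR^2)\big)$ give

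$$n\le N+1,\qquad 1\le n(R)\le\min\{n,\,1+R^2/\epsilon^2\},\qquad 1\le\Gamma\le\sqrt{2n}.\tag{2}$$

### 3.3 Learning Procedure

For $a\ge1$, an *$(R,a)$-cohort* is a random probability vector $\nu\in\mathbb R^N$ with at most $8a\,n(R)$ nonzero entries, such that $\mathbb E\nu_k=1/N$ and every fixed signal $f$ satisfies

$$\mathbb E\Big\|\sum_k\nu_kf_k-\bar f\Big\|^2\le\frac{2\epsilon^2}{a}\Big(\mathrm{En}(f)+\frac{\|f\|_\infty^2}{R^2}\Big).\tag{3}$$

Theorem 4.1 shows that cohorts exist. Put $c_j=2^{-j}n(2^j\epsilon)$ and $\Sigma=\sum_{j\ge0}\sqrt{c_j}$.

**Algorithm 1.** Start at $W^0=0$ and set $\tau=\lceil4T\rceil$. For $t=0,\dots,\tau-1$:

1. **Selecting Clients.** If $t=0$, draw an $(\infty,768)$-cohort $\nu$. Otherwise, let $2^j$ be the largest power of two dividing $t$, and draw a fresh $(2^j\epsilon,\,768\Sigma/\sqrt{c_j})$-cohort $\nu$.
2. **Aggregating Gradients.** If $t=0$, set $g^0=\sum_k\nu_k\nabla F_k(W^0)$. Otherwise, set
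$$g^t=g^{t-2^j}+\sum_k\nu_k\big(\nabla F_k(W^t)-\nabla F_k(W^{t-2^j})\big).$$
3. **Updating the Model.** Set $W^{t+1}=W^t-(\epsilon/\rho)\,g^t/\|g^t\|$, using any unit direction if $g^t=0$.

Return one of $W^0,\dots,W^{\tau-1}$ uniformly at random.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1** (Graph smoothing). For every $W$, $\sum_{(i,j)\in\mathcal E}\|\nabla F_i(W)-\nabla F_j(W)\|^2\le\kappa^2$.

**Assumption 2** (Smoothness). Every $\nabla F_k$ is $\rho$-Lipschitz.

**Assumption 3** (Initial gap). $F(0)-\inf F\le\Delta$.

**Interpretation of Assumptions.** Assumptions 1 and 2 are Assumptions 3 and 1 of [1]. The first says that the gradient signal always has energy at most one. Assumption 3 names a quantity that already appears in the convergence proof of [1]. We impose no condition on degrees, expansion or eigenvalue decay.

### 4.2 Complexity Analysis

**Theorem 4.1.** *On every connected graph, the following hold.*

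*(i) An $(R,a)$-cohort exists for all $R\in(0,\infty]$ and $a\ge1$. In particular, an unbiased convex combination of at most $16n$ entries estimates $\bar f$ with mean squared error at most $\epsilon^2$ whenever $\mathrm{En}(f)\le1$.*

*(ii) Any algorithm that estimates $\bar f$ with expected absolute error at most $\epsilon$, for all real signals with $\mathrm{En}(f)\le1$, reads at least $cn$ entries.*

*Proof.* See Appendix A.2. ∎

**Corollary 4.2.** *Suppose Assumption 1 holds and every $F_k$ is $\mu$-strongly convex. Let $W^*$ minimize $F$. To guarantee $\mathbb E\|\hat W-W^*\|^2\le\epsilon^2/\mu^2$, it is necessary and sufficient to contact $\Theta(n)$ distinct clients, when each contacted client may disclose its entire loss.*

*Proof.* Draw one $(\infty,2)$-cohort and let $\hat W$ minimize $\sum_k\nu_kF_k$. This function is $\mu$-strongly convex, so $\mu\|\hat W-W^*\|\le\|\sum_k\nu_k\nabla F_k(W^*)\|$. Apply (3) to the signal $(\nabla F_k(W^*))_k$, whose mean is zero. For necessity, apply Theorem 4.1(ii) to $F_k(W)=\mu W^2/2-f_kW$. ∎

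Let $Q$ be the least number of calls with which an algorithm can guarantee $\mathbb E\|\nabla F(\hat W)\|\le\epsilon$ under Assumptions 1–3, in every dimension.

**Theorem 4.3.** *If $T=\rho\Delta/\epsilon^2\ge C$, then on every connected graph*

$$c\,(n+\Gamma T)\ \le\ Q\ \le\ C\Big(n+\Gamma T\log^2\big(2+\sqrt n/\Gamma\big)\Big).$$

*Algorithm 1 attains the upper bound.*

*Proof.* See Appendix A.3. ∎

**Remark 1.** By Theorem 4.1, adaptive selection, negative weights and nonlinear aggregation can together save only a constant factor in estimating the mean. By (2), the upper bound in Theorem 4.3 is always $O(n+\sqrt n\,T)$. The logarithm is bounded whenever $\Gamma\asymp\sqrt n$.

**Remark 2.** Although (1) contains an eigenvalue count, one convex program solves it up to a constant factor. See Appendix C.

## 5 Participation on Specific Graphs

Define

$$m^*=\max\big\{m\in[N]:\ m\lambda_m/\lambda_2\le\zeta^2/\epsilon^2\big\}.$$

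**Corollary 5.1.** *Every connected graph has $n\le2m^*+2$. If $\mathcal G$ is vertex-transitive, then also $n\ge m^*/8$, and for $T\ge C$,*

$$Q\asymp m^*+\sqrt{m^*}\,\frac{\rho\Delta}{\epsilon^2}.$$

*Proof.* See Appendix A.4. ∎

On the torus $\mathbb Z_\ell^d$ with $d$ fixed, $\lambda_m/\lambda_2\asymp m^{2/d}$ for $m\ge2$. This gives the following orders when $\epsilon\le\zeta$ and $N$ exceeds the middle entry.

| Graph | Effective clients $n$ | Non-convex calls $Q$ |
|---|---|---|
| Complete graph | $(\zeta/\epsilon)^2$ | $n+\rho\Delta\,\zeta\,\epsilon^{-3}$ |
| $d$-dimensional torus | $(\zeta/\epsilon)^{2d/(d+2)}$ | $n+\rho\Delta\,\epsilon^{-2}(\zeta/\epsilon)^{d/(d+2)}$ |
| Cycle | $(\zeta/\epsilon)^{2/3}$ | $n+\rho\Delta\,\zeta^{1/3}\epsilon^{-7/3}$ |

For fixed $N$ and $\zeta$, the bound of [1] does not distinguish these graphs. Among all graphs with those parameters, the complete graph is the hardest, because there Assumption 1 is exactly the variance bound.

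**Failure of the spectral formula.** Let $N=h^2$ with $h\ge2$. Attach $h$ leaves to distinct vertices of a clique of size $N-h$, and take $\kappa^2=Nh\epsilon^2$. Signals supported on the leaves show that $\lambda_h\le1$, so $m^*\ge\sqrt N$.

Now let $f$ be real with $\mathrm{En}(f)\le1$, and let $u$ be its mean on the clique. The squared deviations from $u$ sum to at most $\kappa^2/(N-h)$ on the clique and at most $4\kappa^2$ on the leaves. Hence $|\bar f-u|\le2\epsilon$, and **one** random clique member estimates $\bar f$ with mean squared error at most $6\epsilon^2$. At that accuracy, the spectral formula still asks for $\Omega(\sqrt N)$ clients.

## 6 Conclusion

The graph smoothing assumption of GFL replaces the number of clients by the effective number (1). We have proved this up to absolute constants for gradient aggregation and strongly convex learning on every graph, and for non-convex learning on vertex-transitive graphs. On general graphs, the non-convex complexity also involves $\Gamma$, and a squared logarithm remains between our bounds. The lower bounds concern all losses satisfying the assumptions, so a particular architecture may be easier.

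## Appendix A. Proofs of Main Results

### A.1 Technical Lemmas

The following lemmas are proved in Appendix B. Auxiliary notation is local to each proof.

**Lemma A.1** (Splitting). *Let $(p,q)$ be $R$-feasible and $r=\mathrm{ind}(A_q-D_p)$. There is an $r$-dimensional subspace $V\subseteq\mathbb R^N$ such that every signal splits as $f=f^0+f^\perp$, where each coordinate of $f^0$ lies in $V$ and*

$$\sum_k\frac{\|f_k^\perp\|^2}{N^2p_k}\le\epsilon^2\Big(\mathrm{En}(f)+\frac{\|f\|_\infty^2}{R^2}\Big).$$

**Lemma A.2** (Rounding, after [19, 20]). *Given $\pi\in[0,1]^N$ and $\ell\ge1$ linear functionals, there is a random $y\in[0,1]^N$ with $\mathbb Ey=\pi$ and $\mathrm{Cov}(y)\preceq2\,\mathrm{diag}(\pi_k(1-\pi_k))$. It always has fewer than $2\ell$ fractional entries and agrees with $\pi$ on the given functionals.*

For finite $R$, an *$R$-certificate of size $s$* is a signal $z$ of nonzero vectors such that

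$$M:=\frac1N\sum_k\frac{z_kz_k^\top}{\|z_k\|}\preceq I,\qquad \mathrm{tr}\,M=s,\qquad \epsilon^2\mathrm{En}(z)\le s,\qquad \epsilon^2\|z\|_\infty^2\le sR^2.$$

**Lemma A.3** (Duality). *Let $R<\infty$.*

*(i) Every $R$-certificate has size $s\le8n(R)$.*

*(ii) Some $R$-certificate has size $s\ge(n(R)-1)/3$.*

*(iii) If $R\ge\kappa/\sqrt{\lambda_2}$, then $n(R)\ge n/2$.*

Fix an absolute constant $\gamma\in(0,10^{-4}]$, small enough for Step 3 of Appendix B.5. For an integer $m\ge0$, call a signal $v$ *$(R,m)$-hiding* if

$$\mathrm{En}(v)\le1,\qquad\|v\|_\infty\le R,\qquad\|\bar v\|=\epsilon/\sqrt{3\gamma},$$

and the span of any $m$ or fewer of its entries has distance at least $(1-\gamma)\|\bar v\|$ from $\bar v$.

**Lemma A.4** (Hiding). *If $R<\infty$ and $n(R)\ge4/\gamma$, then an $(R,\lfloor\gamma^2n(R)/4\rfloor)$-hiding signal exists.*

**Lemma A.5** (Chaining). *If an $(R,m)$-hiding signal $v$ exists, then*

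$$Q\ge(m+1)\Big\lfloor\frac{\rho\Delta}{6R\|\bar v\|}\Big\rfloor.$$

### A.2 Proof of Theorem 4.1

**Part (i).** Choose an $R$-feasible pair whose index $r$ satisfies $1+\sum_kp_k+r\le2n(R)$. Take $V$ from Lemma A.1 and put $\pi_k=\min\{1,ap_k\}$. Apply Lemma A.2 to $r+2$ functionals: $\sum_ky_k$, and $\sum_ky_k\phi_k/\pi_k$ for $\phi=\mathbf 1$ and for $\phi$ in a basis of $V$. Set $\nu_k=y_k/(N\pi_k)$.

Then $\nu$ is a probability vector with $\mathbb E\nu_k=1/N$, and it averages every element of $V$ exactly. At most $\sum_k\pi_k$ entries of $y$ equal one. The support of $\nu$ therefore has size at most $a\sum_kp_k+2r+4\le8a\,n(R)$.

Only $f^\perp$ contributes to the error. The covariance bound, applied to each coordinate, gives

$$\mathbb E\Big\|\sum_k\nu_kf_k-\bar f\Big\|^2\le2\sum_k\frac{1-\pi_k}{N^2\pi_k}\|f_k^\perp\|^2\le\frac2a\sum_k\frac{\|f_k^\perp\|^2}{N^2p_k}.$$

Lemma A.1 now gives (3).

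**Part (ii).** We prove the claim even under the additional promise

$$|\bar f|\le\epsilon/\sqrt{3\gamma}.\tag{4}$$

Constant signals show that one query is necessary, so assume $n\ge8/\gamma$. Lemmas A.3(iii) and A.4 give a hiding signal $v$ with $m=\lfloor\gamma^2n/8\rfloor$.

Let $f_k=\langle\xi,v_k\rangle/4$ for a standard Gaussian vector $\xi$. By Markov's inequality, both $\mathrm{En}(f)\le1$ and (4) hold with probability at least $7/8$. A correct algorithm thus has error at most $4\epsilon$ with probability at least $\frac78\cdot\frac34$.

Suppose it reads at most $m$ entries, and condition on its random seed and transcript. The component of $\xi$ orthogonal to the queried $v_k$ is still standard Gaussian. Thus $\bar f$ is conditionally Gaussian, with standard deviation at least $(1-\gamma)\|\bar v\|/4\ge14\epsilon$. Any interval of length $8\epsilon$ contains it with probability less than $1/4$, a contradiction. ∎

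### A.3 Proof of Theorem 4.3

**Upper bound.** At a step of level $j$, the signal $\nabla F_k(W^t)-\nabla F_k(W^{t-2^j})$ has energy at most $4$ and sup norm at most $2^j\epsilon$. It is determined before the cohort is drawn. By (3), its estimation error has conditional mean zero and second moment at most $10\epsilon^2\sqrt{c_j}/(768\Sigma)$.

Unrolling the recursion expresses $g^t-\nabla F(W^t)$ as the initial error plus at most one error from each level. These errors are orthogonal martingale differences, so

$$\mathbb E\|g^t-\nabla F(W^t)\|^2\le\frac{(2+10)\epsilon^2}{768}=\frac{\epsilon^2}{64}.$$

Smoothness gives

$$F(W^{t+1})\le F(W^t)-\frac\epsilon\rho\Big(\|\nabla F(W^t)\|-2\|g^t-\nabla F(W^t)\|\Big)+\frac{\epsilon^2}{2\rho}.$$

Summing over $t$, we obtain $\mathbb E\|\nabla F(\hat W)\|\le\rho\Delta/(\epsilon\tau)+\epsilon/4+\epsilon/2\le\epsilon$.

At most $\tau2^{-j}$ steps have level $j$. The number of calls is therefore at most

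$$Cn+C\sum_j\tau2^{-j}\frac{\Sigma}{\sqrt{c_j}}\,n(2^j\epsilon)=C(n+\tau\Sigma^2).$$

By (2), $c_j\le\min\{2^{j+1},\Gamma,n2^{-j}\}$. The terms of $\Sigma$ with $2^{j+1}\le\Gamma$ or $2^j\ge n/\Gamma$ are bounded by two geometric series with total $O(\sqrt\Gamma)$. There are $O(\log(2+\sqrt n/\Gamma))$ other terms, each at most $\sqrt\Gamma$. This proves the upper bound.

**Lower bound.** Consider $F_k(W)=\rho W^2/2-f_kW$ with $\mathrm{En}(f)\le1$ and (4). These losses satisfy all three assumptions when $T\ge1/\gamma$. Since $\nabla F(W)=\rho W-\bar f$, Appendix A.2 gives $Q\ge cn$.

Fix $t\ge1$. If $n(t\epsilon)\ge4/\gamma$, Lemmas A.4 and A.5 give

$$Q\ge\frac{\gamma^2}{4}\,n(t\epsilon)\Big(\frac{\sqrt{3\gamma}\,T}{6t}-1\Big).$$

Since $n(t\epsilon)\le n\le CQ$, it follows that $Q\ge cT\,n(t\epsilon)/t$.

If $n(t\epsilon)<4/\gamma$, use a constant signal of norm $\epsilon/\sqrt{3\gamma}$, which is $(\|\bar v\|,0)$-hiding. Lemma A.5 gives $Q\ge\lfloor\gamma T/2\rfloor$, and again $Q\ge cT\,n(t\epsilon)/t$. Taking the supremum over $t$ completes the proof. ∎

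### A.4 Proof of Corollary 5.1

The condition defining $m^*$ is $Nm\lambda_m\epsilon^2\le\kappa^2$. If $m^*=N$, the upper bound on $n$ follows from (2). Otherwise, take $p_k=(m^*+1)/N$. Then $\mathrm{ind}(A_0-D_p)\le m^*$, so $n\le2m^*+2$.

Now suppose $\mathcal G$ is vertex-transitive, and write $m=m^*$. Let $\varphi_1,\dots,\varphi_r$ be an orthonormal eigenbasis for all eigenvalues at most $\lambda_m$, so that $r\ge m$. The projection onto their span commutes with every automorphism, and hence has constant diagonal $r/N$. Put

$$z_k=m\sqrt{N/r}\,\big(\varphi_j(k)\big)_{j\le r}.$$

Then $\|z_k\|=m$, $M=(m/r)I_r$, and $\epsilon^2\mathrm{En}(z)\le Nm^2\lambda_m\epsilon^2/\kappa^2\le m$. Thus $z$ is an $\epsilon\sqrt m$-certificate of size $m$. Lemma A.3(i) gives $n\ge n(\epsilon\sqrt m)\ge m/8$ and $\Gamma\ge\sqrt m/8$. Apply (2) and Theorem 4.3. ∎

## Appendix B. Proofs of Technical Lemmas

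### B.1 Proof of Lemma A.1

Choose a $D_p$-orthonormal basis of solutions of $A_q\phi=\lambda D_p\phi$. Exactly $r$ of them have $\lambda<1$; let $V$ be their span. For a real signal, let $f^0$ be its $D_p$-orthogonal projection onto $V$. Since $A_q\succeq0$, we have $(f^\perp)^\top D_pf^\perp\le f^\top A_qf$. For a vector signal, sum this over coordinates and use $\sum_kq_k\|f_k\|^2\le\|f\|_\infty^2/R^2$. ∎

### B.2 Proof of Lemma A.2

Start from $y=\pi$. Let $S$ be the set of fractional coordinates, and stop if $|S|<2\ell$. Otherwise, the vectors in $\mathbb R^S$ annihilated by the functionals form a subspace $\mathcal U$ of dimension at least $|S|/2$.

We claim that some $U\succeq0$ of trace one, with range in $\mathcal U$, satisfies $U\preceq2\,\mathrm{diag}\,U$. By the minimax theorem, it suffices to show that $Z-2\,\mathrm{diag}\,Z$ is not positive definite on $\mathcal U$ for any $Z\succeq0$. After zero rows and columns are deleted, this matrix is congruent to $Z'-2I$, where $Z'\succeq0$ has unit diagonal. Since $\mathrm{tr}\,Z'\le|S|$, it has fewer than $|S|/2$ positive eigenvalues. This proves the claim.

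Write $U=\sum_j\alpha_ju_ju_j^\top$ with $\alpha_j>0$ and unit vectors $u_j\in\mathcal U$. Let $b_j^\pm>0$ be the largest steps along $\pm u_j$ that keep $y$ in the cube. Choose $j$ with probability proportional to $\alpha_j/(b_j^+b_j^-)$. Then move by $b_j^+u_j$ or $-b_j^-u_j$, with probabilities that make the mean zero. The covariance of this step is a multiple of $U$, and at least one more coordinate becomes integral.

The process stops within $N$ steps. Summing the covariances of its martingale increments gives $\mathrm{Cov}(y)\preceq2\,\mathrm{diag}\,\mathrm{Cov}(y)$. Finally, $\mathrm{Var}(y_k)\le\pi_k(1-\pi_k)$ because $y_k\in[0,1]$. ∎

### B.3 Proof of Lemma A.3

**Part (i).** Take any $R$-feasible pair, with index $r$, and split $z=z^0+z^\perp$ by Lemma A.1. The vectors $z_k^0$ span a space of dimension at most $r$. Let $P$ be the orthogonal projection onto it. Since $M\preceq I$, Cauchy–Schwarz gives

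$$s-r\le\mathrm{tr}\big((I-P)M\big)\le\frac1N\sum_k\|(I-P)z_k\|\le\frac1N\sum_k\|z_k^\perp\|\le\Big(2s\sum_kp_k\Big)^{1/2}.$$

Hence $r\ge s/2$ or $\sum_kp_k\ge s/8$.

**Part (ii).** Restrict $q$ to the simplex $\sum_kq_k=R^{-2}$. Connectivity then gives $A_q\succ0$. Write

$$D_p\phi_j=\sigma_jA_q\phi_j,\qquad\phi_i^\top D_p\phi_j=\delta_{ij}.$$

With $\log_+=\max\{\log,0\}$, define

$$\psi(\sigma)=\int_1^2\log_+(\sigma/u)\,du,\qquad\Phi(p,q)=\sum_kp_k+\sum_j\psi(\sigma_j).\tag{5}$$

The function $\psi$ is nonnegative and $C^1$, and

$$\theta_j:=\sigma_j\psi'(\sigma_j)=\min\{1,(\sigma_j-1)_+\}.$$

Since $\max_j\sigma_j\ge(D_p)_{kk}/(A_q)_{kk}$, the function $\Phi$ tends to infinity, uniformly in $q$, if any $p_k$ tends to zero or infinity. Fix a minimizer $(p,q)$.

The second sum in (5) is $\mathrm{tr}\,\psi(X)$ for $X=D_p^{1/2}A_q^{-1}D_p^{1/2}$. Its differential is $\mathrm{tr}(\psi'(X)\,dX)$, including at repeated eigenvalues. This equals

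$$\sum_j\theta_j\big(\phi_j^\top(dD_p)\phi_j-\sigma_j\phi_j^\top(dA_q)\phi_j\big).\tag{6}$$

Set $z_k=(\sqrt{\theta_j}\,\phi_j(k))_{j\le N}$. By (6), stationarity in $p_k$ says that $\|z_k\|=Np_k>0$. Therefore

$$M=\sum_k(D_p)_{kk}\,z_kz_k^\top=\mathrm{diag}(\theta_j)\preceq I,\qquad s:=\mathrm{tr}\,M=\sum_j\theta_j=\sum_kp_k.$$

Since $\theta_j>0$ implies $\sigma_j>1$,

$$\epsilon^2\mathrm{En}(z)\le\sum_j\theta_j\,\phi_j^\top A_q\phi_j=\sum_j\theta_j/\sigma_j\le s.$$

Next, (6) gives $\partial\Phi/\partial q_k=-\epsilon^2h_k$, where $h_k=\sum_j\theta_j\sigma_j\phi_j(k)^2\ge\|z_k\|^2$. Optimality on the simplex forces $q$ to be supported where $h_k$ is largest. Thus

$$\frac{\epsilon^2\|z\|_\infty^2}{R^2}\le\epsilon^2\sum_kq_kh_k\le\sum_j\theta_j\sigma_j\,\phi_j^\top A_q\phi_j=s.$$

So $z$ is an $R$-certificate of size $s$. Finally, $\mathrm{ind}(A_q-D_{2p})=\#\{j:\sigma_j>2\}\le s$. Substituting $(2p,q)$ into (1) gives $n(R)\le1+3s$.

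**Part (iii).** Let $(p,q)$ be $R$-feasible. As quadratic forms on $\mathbf 1^\perp$, we have $\mathrm{diag}(q)\preceq\kappa^{-2}L$, and hence $A_q-D_p\preceq2(A_0-D_{2p})$. It follows that

$$\mathrm{ind}(A_0-D_{2p})\le1+\mathrm{ind}(A_q-D_p).$$

Substituting $(2p,0)$ into the definition of $n$ and taking the infimum gives $n\le2n(R)$. ∎

### B.4 Proof of Lemma A.4

Take the certificate from Lemma A.3(ii). Its size satisfies $s\ge n(R)/4$, so $b:=\gamma s\ge1$. Define

$$v_k=\frac{\epsilon}{\sqrt{3s}}\Big(\frac{z_kz_k^\top}{\|z_k\|},\ \frac{\|z_k\|}{\sqrt b}\Big),$$

using the Frobenius norm on the first component. If nonzero vectors $z,z'$ have lengths $\alpha,\beta$ and angle $\vartheta$, then

$$2\|z-z'\|^2-\Big\|\frac{zz^\top}{\alpha}-\frac{z'z'^\top}{\beta}\Big\|_F^2=(\alpha-\beta)^2+2\alpha\beta(1-\cos\vartheta)^2\ge0.$$

Consequently $\mathrm{En}(v)\le\frac{\epsilon^2}{3s}(2+1/b)\,\mathrm{En}(z)\le1$. The certificate also gives $\|v\|_\infty\le R$. Moreover, $\bar v=\frac{\epsilon}{\sqrt{3s}}(M,s/\sqrt b)$ and $\|M\|_F^2\le s$, so

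$$\frac{\epsilon^2}{3\gamma}\le\|\bar v\|^2\le\frac{\epsilon^2}{3s}\Big(s+\frac{s^2}{b}\Big).$$

A linear combination $w$ of $m\le\gamma^2s$ entries has the form $\frac{\epsilon}{\sqrt{3s}}(B,\mathrm{tr}\,B/\sqrt b)$, where $B$ is symmetric of rank at most $m$. Let $P$ project onto the range of $B$, and put $X=M-B$. Then

$$s-m\le\mathrm{tr}\big((I-P)M\big)=\mathrm{tr}\,X-\mathrm{tr}(PX)\le\sqrt{b+m}\,\Big(\|X\|_F^2+\frac{(\mathrm{tr}\,X)^2}{b}\Big)^{1/2}.$$

Therefore

$$\frac{\|\bar v-w\|^2}{\|\bar v\|^2}\ge\frac{(s-m)^2}{(b+m)(s+s^2/b)}\ge\frac{(1-\gamma^2)^2}{(1+\gamma)^2}=(1-\gamma)^2.$$

Scaling $v$ down until $\|\bar v\|=\epsilon/\sqrt{3\gamma}$ preserves the other required properties. ∎

### B.5 Proof of Lemma A.5

Let $K=\lfloor\rho\Delta/(6R\|\bar v\|)\rfloor$ and assume $K\ge1$. Put $e_k=v_k/\|\bar v\|$, so that $\bar e$ is a unit vector.

**Construction.** Let $U_1,\dots,U_K$ be independent uniformly random linear isometries from the space containing the $e_k$ into $\mathbb R^J$, with $J$ large. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $W=(W_1,\dots,W_K)\in(\mathbb R^J)^K$, define

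$$x_t=\frac{W_t}{\sqrt{1+\|W_t\|^2}},\qquad y_t=\langle U_t\bar e,x_t\rangle,\qquad\chi_t=\chi(y_t),\qquad\chi_0=1.$$

With $\Pi_t=\prod_{t<i\le K}(1-\chi_i)$, set

$$G=\frac12\|W\|^2-\sum_{t=1}^K\chi_{t-1}(1+y_t),\qquad H_e=\sum_{t=1}^K\chi_{t-1}\Pi_{t-1}\langle U_te,x_t\rangle,$$

and $G_k=G-H_{e_k-\bar e}$. Since $H_e$ is linear in $e$, the average of the $G_k$ is $G$. Also $G(0)-\inf G\le2K$.

**Step 1: derivative bounds.** We claim that, for an absolute $C_0\ge1$,

$$\|\nabla^2G\|\le C_0,\qquad\|\nabla H_e\|\le C_0\|e\|,\qquad\|\nabla^2H_e\|\le C_0\|e\|.\tag{7}$$

The Hessian of $G$ is block tridiagonal with bounded blocks, which gives the first bound.

For the others, take $\|e\|=1$ and put $a_t=\langle U_te,x_t\rangle$ and $a_{K+1}=0$. The functions $a_t$ and $\chi_t$ depend only on block $t$, and have bounded gradients and Hessians. The inequality $(\chi')^2\le2\|\chi''\|_\infty\chi$, valid for nonnegative functions on $\mathbb R$, also gives $\|\nabla\chi_t\|^2\le C\chi_t$.

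Consider independent trials numbered $0,\dots,K$, with success probabilities $\chi_t$, and let $\ell$ be the last success. Then $H_e=\mathbb E\,a_{\ell+1}$. For $t<l$, put $\Pi_{tl}=\prod_{i>t,\,i\ne l}(1-\chi_i)$. Considering the last success, and then the last two, gives

$$\sum_t\chi_t\Pi_t=1,\qquad\sum_{t<l}\chi_t\chi_l\Pi_{tl}\le1.\tag{8}$$

View $H_e$ as a multi-affine function $h$ of the variables $a_t,\chi_t$. A trial affects $\ell$ only if all later trials fail. Hence

$$\partial_{a_{t+1}}h=\chi_t\Pi_t,\qquad|\partial_{\chi_t}h|\le2\Pi_t.$$

The only second derivatives that can be nonzero are, for $t<l$,

$$\partial_{\chi_t}\partial_{a_{t+1}}h=\Pi_t,\qquad\partial_{\chi_l}\partial_{a_{t+1}}h=-\chi_t\Pi_{tl},\qquad|\partial_{\chi_t}\partial_{\chi_l}h|\le4\Pi_{tl}.$$

The chain rule and (8) give $\|\nabla H_e\|^2\le C\sum_t\chi_t\Pi_t=C$. In $\nabla^2H_e$, the terms containing first derivatives of $h$ form a bounded block diagonal matrix. Each of the three families of second derivatives contributes a matrix and its transpose. The squared Frobenius norm of that matrix is at most a constant times one of the sums in (8). This proves (7).

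**Step 2: large gradients.** We claim that $\|\nabla G\|\ge c_0$ whenever $y_K<1/2$, for an absolute $c_0>0$.

Let $t$ be the first index with $y_t<1/2$, so that $\chi_{t-1}=1$. Write $w=W_t$, $u=U_t\bar e$ and $\omega=\sqrt{1+\|w\|^2}$. Then

$$\nabla_{W_t}G=w-\frac{A}{\omega}\Big(u-\frac{y_tw}{\omega}\Big),\tag{9}$$

where $A=1+\chi'(y_t)(1+y_{t+1})\in[1,C]$ if $t<K$, and $A=1$ if $t=K$.

If (9) vanishes, then $w=\beta u$ with $\beta(1+\beta^2)^{3/2}=A\ge1$. But $y_t\le1/2$ forces $\beta\le1/\sqrt3$, which makes the left side at most $8/9$. So (9) never vanishes on $\{y_t\le1/2,\ 1\le A\le C\}$. Its norm is a continuous function of $A$, $\langle u,w\rangle$ and $\|w\|$ alone, and tends to infinity with $\|w\|$. Compactness gives a constant $c_0$ independent of $J$ and $K$.

**Step 3: scaling.** Define

$$F_k(W)=\alpha r\,G_k(W/r),\qquad\alpha=\|\bar v\|/C_0,\qquad r=3R/\rho.$$

By (7) and $\|\bar v\|\le R$,

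$$\|\nabla F_i-\nabla F_j\|\le\|v_i-v_j\|,\qquad\|\nabla^2F_k\|\le\frac{\|\bar v\|+2R}{r}\le\rho,$$

and $F(0)-\inf F\le2K\alpha r\le\Delta$. Thus Assumptions 1–3 hold. Choose $\gamma\le c_0^2/(48C_0^2)$, so that $\alpha c_0\ge4\epsilon$. Then $\|\nabla F(W)\|\ge4\epsilon$ whenever $y_K(W/r)<1/2$.

**Step 4: information.** Work in the unscaled variables. Take an algorithm making fewer than $K(m+1)$ calls and fix its seed. Regard its output as one further query. Divide the queries into at most $K$ consecutive phases of length $m+1$.

Consider a simulated run in which queries in phase $t$ are answered using $G_k$ with $\chi_t,\dots,\chi_K$ replaced by zero. All terms with index greater than $t$ then vanish. The terms with index $t$ combine to

$$-\chi_{t-1}\big(1+\langle U_te_k,x_t\rangle\big).$$

A simulated query in phase $t$ is therefore determined by $U_1,\dots,U_{t-1}$ and by the vectors $U_te_k$ for the at most $m$ clients called earlier in that phase.

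Condition on this information. For $l>t$, the vector $U_l\bar e$ is uniform on the unit sphere. By the hiding property, $U_t\bar e$ is the sum of a known vector of norm at most $\sqrt{2\gamma}\le1/8$ and an unknown vector of norm at most one. By rotational invariance, the unknown vector is uniform on a sphere in a subspace of dimension at least $J-m$. Since $\|x_l\|\le1$, Chebyshev's inequality gives

$$\Pr(y_l\ge1/4)\le\frac{64}{J-m}\qquad\text{for every }l\ge t.$$

Take $J\ge m+128K^2(m+1)$. With probability at least $1/2$, every query of every phase $t$ has $y_l<1/4$ for all $l\ge t$. On this event, the simulated and true functions agree near every query, so the two runs coincide. The output then has $y_K<1/4$.

Averaged over the seed and the isometries, the output therefore satisfies $\mathbb E\|\nabla F(\hat W)\|\ge2\epsilon$. Hence some fixed choice of isometries defeats the algorithm. ∎

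## Appendix C. Computing the Sampling Design

We show that $\Phi$ in (5) is jointly convex in $(p,q)$. Order the $\sigma_j$ decreasingly. They are the squared singular values of $D_p^{1/2}A_q^{-1/2}$. The variational formula for products of singular values gives

$$\prod_{j\le r}\sigma_j=\max_{Y,Z}\frac{\det(Y^\top Z)^2}{\det(Y^\top D_p^{-1}Y)\,\det(Z^\top A_qZ)},$$

where $Y,Z\in\mathbb R^{N\times r}$ have rank $r$. Both $D_p^{-1}$ and $A_q$ are affine in $(p,q)$, and $-\log\det$ is convex. Thus $\sum_{j\le r}\log\sigma_j$ is convex. So is

$$\sum_j\log_+(\sigma_j/u)=\max_{0\le r\le N}\sum_{j\le r}\log(\sigma_j/u),$$

and integrating over $u\in[1,2]$ proves the claim.

By Appendix B.3, any minimizer $(p,q)$ of $\Phi$ yields a pair $(2p,q)$ whose value in (1) is at most $1+3s\le25\,n(R)$. For $R=\infty$, solve the program at $R=\kappa/\sqrt{\lambda_2}$ and use the proof of Lemma A.3(iii), which loses a further factor of two. The same convex program thus supplies both the sampling design and the certificate that it is optimal up to constants.
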